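# Fair caching networks with forest routing: an asymptotically optimal guarantee for large caches

Claude

*Autonomous unpublished manuscript*

**Keywords:** Caching network, Fairness, Caching gain, Contention resolution, Hardness of approximation

## Abstract

We study α-fair content allocation in caching networks, with utilities defined on the caching gain rates of requests. Liu, Li, Ma, Ioannidis and Yeh obtained the factor $1-1/e$ for deterministic placements and $(1-1/e)^{1-\alpha}$ for stationary randomized strategies. We improve both under *forest routing*: the requests for each item follow one forwarding forest, which they may leave only by a last hop to a server. This includes destination-based routing on any topology. If every cache holds at least $c$ items, we replace $1-1/e$ by $\rho_c=1-c^ce^{-c}/c!\ge 1-1/\sqrt{2\pi c}$, a strict improvement for $c\ge2$. Our randomized strategy uses a shared seed. When caches must randomize independently, we obtain $1-1/\sqrt{2\pi c}-O_\alpha(1/c)$, provided that the paths leaving the forest have bounded length. Unless NP = RP, for every fixed α the loss $1/\sqrt{2\pi c}$ is optimal for forest routing as $c\to\infty$, including its constant. Under the same assumption, no cache size allows an improvement on $1-1/e$ for unrestricted routes.

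## 1. Introduction

Content delivery networks and information-centric networks keep copies of items along the routes between users and servers. The routing cost that a request saves in this way is its *caching gain*. Because storage is shared, a placement that favors some requests deprives others, and the operator must decide how to distribute the gain.

Liu et al. [1] pose this decision as the maximization of a sum of α-fair utilities of caching gain rates. They give a deterministic placement with factor $1-1/e$ [1, Theorem 3] and a stationary randomized strategy with factor $(1-1/e)^{1-\alpha}$ [1, Theorem 4]. These guarantees are the same whether a cache holds one item or a million.

Whether larger caches help turns out to depend on the routing. The model of [1] allows unrelated paths for different requests, and in that generality they do not help. Usually, however, a node forwards all requests for an item to the same next hop. We call a routing with this property a *forest routing*, and we also allow a request to *exit early* by a direct hop to a server. Different items may use different forests. Let $c$ be the smallest cache capacity, and put

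$$\rho_c=1-\frac{c^ce^{-c}}{c!}.$$

We prove the following.

- Under forest routing, a deterministic placement with factor $\rho_c$, in expectation over the algorithm's coins, can be found in polynomial time (Theorem 1).
- Under forest routing, a stationary strategy with a shared seed attains $\rho_c^{1-\alpha}$ for every $\alpha\neq1$, with an additive analogue at $\alpha=1$. The comparison is with the best of all stationary strategies (Theorem 2).
- Under forest routing with early exits of bounded length, we also improve the guarantee for independently randomizing caches, the setting of [1, Theorem 4]. The improvement holds for $c\ge2$ if $\alpha\le2$, and for all large enough $c$ for any fixed α (Theorem 3).
- Unless NP = RP, the leading term $1/\sqrt{2\pi c}$ of the loss in these three results is optimal as $c\to\infty$ (Theorem 4). The hard instances use early exits.
- Unless NP = RP, the constant $1-1/e$ is optimal for unrestricted routes, for every $c$ (Theorem 5). Some restriction on the instances is therefore necessary.

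Table 1 lists the new constants. We obtain no improvement for $c=1$. The experiments in [1] use shortest paths and capacities 2 and 3, a regime that our results cover when ties between paths are broken consistently.

**Table 1.** Constants replacing $1-1/e\approx0.632$ under forest routing, rounded down.

| Smallest capacity $c$ | 2 | 3 | 10 | 100 |
|---|---|---|---|---|
| Theorems 1 and 2 | 0.729 | 0.775 | 0.874 | 0.960 |
| Theorem 3, $\alpha\le2$ | 0.637 | 0.706 | 0.847 | 0.956 |

Section 2 discusses earlier work and Section 3 fixes the model. Sections 4 and 5 treat deterministic and randomized strategies. Section 6 states the lower bounds, Section 7 covers other fairness notions, and Section 8 concludes. All proofs are in the appendices.

## 2. Related work

**Caching Gain Rate Optimization.** Shanmugam et al. [2] and Ioannidis and Yeh [3] apply the concave relaxation and pipage rounding of Ageev and Sviridenko [4] to the caching gain. This gives $1-1/e$, or $1-(1-1/d)^d$ when each request visits at most $d$ caches. The latter is at most $3/4$ for $d\ge2$, which $\rho_c$ exceeds for $c\ge3$. Related papers treat queueing [5], admission rates [6] and hierarchies [7]. The closest work is [1], and we know of no later improvement of its guarantees.

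**Welfare Maximization.** Content placement is an allocation problem in which items bid for cache slots. Feige and Vondrák [8] round a configuration LP by sampling each bidder's set independently and then resolving conflicts. With demand queries they beat $1-1/e$ for submodular bidders; see [9] for a recent improvement. Those factors are absolute constants, whereas ours tend to one. The benefit of a large supply is a familiar theme in auctions and prophet inequalities [10,11].

**Rounding Methods.** Theorems 1 and 2 follow the outline of [8] and combine two known tools. The first is systematic sampling [12]. It is used in [3,13] across the items of one cache, and we use it across the caches of one item. The second is contention resolution [14] for uniform matroids. There, the constant $\rho_c$ is due to Yan [15] and an explicit scheme to Kashaev and Santiago [16]. Theorem 3 writes a dynamic program as a linear program, as in [17], and samples it from the roots downward, as in [18].

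**Hardness of Approximation.** Khot et al. [19] prove that $1-1/e$ is optimal for welfare maximization with coverage valuations. Theorem 5 is a version of this fact for arbitrary capacities. Its proof uses the iteration argument of Guha and Khuller [20] and the hardness of set cover [21]. Theorem 4 starts from Chan's theorem [22], used to make local patterns nearly uniform, in the spirit of Austrin and Håstad [23]. The network construction that yields the sharp constant is our main technical contribution.

## 3. Model

### 3.1. Caching network

We use the model of [1]. The network is a bidirectional graph $(V,E)$ with edge costs $w_{uv}\ge0$. Each item $i$ of a catalog $\mathcal C$ has a set $\mathcal S_i\subseteq V$ of designated servers. Node $v$ can cache $c_v\ge1$ items, and $c=\min_vc_v$. Let

$$\mathcal D_2=\Big\{Y\in[0,1]^{V\times\mathcal C}:\sum_iy_{vi}\le c_v\text{ for all }v\Big\}.$$

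The set $\mathcal D_1$ of *placements* consists of the integral points of $\mathcal D_2$.

A request $r=(i,p)\in\mathcal R$ has a rate $\lambda_r>0$ and a simple path $p$ whose last node, and no other, lies in $\mathcal S_i$. For $1\le k<|p|$, put $w_{rk}=w_{p_{k+1}p_k}$ and $D_{rk}=\sum_{l\ge k}w_{rl}$. We assume $D_{r1}>0$, since otherwise the request has nothing to gain. The caching gain is

$$F_r(Y)=\sum_{k<|p|}w_{rk}\Big(1-\prod_{l\le k}(1-y_{p_li})\Big)=\sum_{k<|p|}D_{rk}\,y_{p_ki}\prod_{l<k}(1-y_{p_li}).\tag{1}$$

Its concave relaxation is

$$L_r(Y)=\sum_{k<|p|}w_{rk}\min\Big\{1,\sum_{l\le k}y_{p_li}\Big\}.$$

Both functions are non-decreasing, and they agree on $\mathcal D_1$.

### 3.2. Utility function and utility maximization

Fix $\alpha\ge0$ and $\epsilon\ge0$, and let

$$U(z)=\begin{cases}z^{1-\alpha}/(1-\alpha),&\alpha<1,\\ \log(z+\epsilon),&\alpha=1,\\ (z+\epsilon)^{1-\alpha}/(1-\alpha),&\alpha>1.\end{cases}$$

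Define $G(Y)=\sum_rU(\lambda_rF_r(Y))$ and $H(Y)=\sum_rU(\lambda_rL_r(Y))$. Let $X^*$ maximize $G$ over $\mathcal D_1$. Let $Y^*$ and $Y^{**}$ maximize $G$ and $H$, respectively, over $\mathcal D_2$.

A *stationary randomized strategy* draws a placement from a distribution μ in each time slot. Its value is

$$W(\mu)=\sum_rU\big(\lambda_r\mathbb E_\mu[F_r(X)]\big),$$

and $W^*$ denotes the maximum value. The strategy has *product form* if the nodes draw independently. Every $Y\in\mathcal D_2$ is the marginal matrix of an efficiently samplable product-form strategy, whose value is $G(Y)$ [1, Section 5]. By Jensen's inequality, any μ with marginals $Y$ satisfies $\mathbb E_\mu F_r(X)=\mathbb E_\mu L_r(X)\le L_r(Y)$. Hence

$$G(X^*)\le G(Y^*)\le W^*\le H(Y^{**}).\tag{2}$$

To treat all α together, for $0<\rho\le1$ we write

$$\Phi_\rho(x)=\begin{cases}\rho^{1-\alpha}x,&\alpha\ne1,\\ x+|\mathcal R|\log\rho,&\alpha=1.\end{cases}$$

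In this notation, Theorem 4 of [1] states that $G(Y^{**})\ge\Phi_{1-1/e}(G(Y^*))$. A larger ρ is a stronger guarantee for every α. Since $\rho z+\epsilon\ge\rho(z+\epsilon)$,

$$U(\rho z)\ge\rho^{1-\alpha}U(z)\quad(\alpha\neq1),\qquad U(\rho z)\ge U(z)+\log\rho\quad(\alpha=1).\tag{3}$$

### 3.3. Forest routing

**Definition 1.** An instance has *forest routing* if, for each item $i$, we are given a forest $T_i$ in the network, directed toward its roots, such that:

1. the roots of $T_i$ are exactly its nodes that lie in $\mathcal S_i$;
2. for every request $(i,p)$, the sequence $p_1,\dots,p_{|p|-1}$ is a directed path in $T_i$.

A request *exits early* if its last hop is not an arc of $T_i$.

Destination-based forwarding is forest routing without early exits. An example is shortest-path routing to the nearest server with consistent tie-breaking. Early exits model a request that tries a limited number of caches and then contacts a server directly.

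## 4. Deterministic offline strategy

### 4.1. Forest rounding

The loss of $1/e$ in [1] arises because independent caches on one path may duplicate an item or all omit it. We instead coordinate the copies of each item and keep different items independent. The only loss then comes from overflowing caches, and it is controlled by the following result.

**Lemma 1** (Kashaev and Santiago [16, Theorem 2.1, Proposition 2.1 and Section 2.6]). *Let $b\ge1$ be an integer, and let $y\in[0,1]^{\mathcal C}$ satisfy $\sum_iy_i\le b$. Let $A$ contain each $i$ independently with probability $y_i$. There is a polynomial-time randomized rule that, given $y$ and $A$, keeps at most $b$ elements of $A$, such that $\mathbf P[i\text{ is kept}\mid i\in A]\ge\rho_b$ whenever $y_i>0$.*

The sequence $\rho_b$ increases, because $(1-\rho_{b+1})/(1-\rho_b)=(1+1/b)^b/e<1$. Moreover, $\rho_1=1-1/e$, and Stirling's formula gives $\rho_b\ge1-1/\sqrt{2\pi b}$.

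**Algorithm 1: Forest rounding.** The input is $Y\in\mathcal D_2$.

1. For each item $i$ and each non-root node $v$ of $T_i$, let $s_{vi}$ be the sum of $y_{ui}$ over the non-root proper ancestors $u$ of $v$.
2. Draw $\theta_i$ uniformly from $[0,1)$, independently for each item.
3. Item $i$ *claims* the non-root node $v$ of $T_i$ if $[s_{vi},s_{vi}+y_{vi})$ meets $\theta_i+\mathbb Z$.
4. Each node $v$ applies Lemma 1, with $b=c_v$, to the items claiming it, and caches those that are kept.

**Lemma 2.** *Under forest routing, Algorithm 1 returns a placement $X$ such that, for every request $(i,p)$ and every $k<|p|$,*

$$\mathbf P\big[x_{p_li}=1\text{ for some }l\le k\big]\ge\rho_c\min\Big\{1,\sum_{l\le k}y_{p_li}\Big\}.$$

**Proof.** See Appendix A. ∎

### 4.2. Optimality guarantee

The utility of a request under a placement depends only on its first cache hit. We can therefore absorb $U$ into the edge costs, solve a linear program, and apply Algorithm 1.

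**Theorem 1.** *Assume forest routing, and assume $\alpha<1$ or $\epsilon>0$, so that $G(\mathbf0)$ is finite. A randomized polynomial-time algorithm finds a placement $X$ with*

$$\mathbb E[G(X)]-G(\mathbf0)\ge\rho_c\big(G(X^*)-G(\mathbf0)\big).$$

**Proof.** See Appendix A. ∎

For $\alpha<1$ we have $G(\mathbf 0)=0$. For $\alpha\ge1$, the shift is the one used in [1, Theorem 3]. By Markov's inequality applied to $G(X^*)-G(X)$, the best of polynomially many runs attains $\rho_c-\eta$ with high probability, for any fixed $\eta>0$.

## 5. Stationary randomized strategy

### 5.1. Caches with a shared seed

Let $\mu_Y$ be the output distribution of Algorithm 1 on input $Y$.

**Theorem 2.** *Assume forest routing. For every $\alpha\ge0$ and $Y\in\mathcal D_2$, we have $W(\mu_Y)\ge\Phi_{\rho_c}(H(Y))$. In particular, for $\alpha\ne1$,*

$$W(\mu_{Y^{**}})\ge\rho_c^{1-\alpha}W^*\ge\rho_c^{1-\alpha}G(Y^*)\ge\rho_c^{1-\alpha}G(X^*),$$

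*and for $\alpha=1$, $W(\mu_{Y^{**}})\ge W^*-|\mathcal R|\log(1/\rho_c)$.*

**Proof.** See Appendix A. ∎

The convex program defining $Y^{**}$ is the one solved by the L-method of [1]. Only the rounding changes. In each slot, node $v$ needs its own values $s_{vi},y_{vi}$ and the shared offsets $\theta_i$. It does not need the decisions of other nodes.

### 5.2. Independent caches

The strategy $\mu_Y$ need not have product form. We now impose that requirement and approximate $\max_{Y\in\mathcal D_2}G(Y)$, which is Problem (21) of [1]. Let $N_c$ be a Poisson variable with mean $c$, and set

$$q=\max\{1,\alpha-1\},\qquad\sigma_{c,\alpha}=\Big(\mathbb E\Big[\max\Big\{1,\frac{N_c+1}c\Big\}^q\Big]\Big)^{-1/q}.$$

**Theorem 3.** *Fix $\alpha\ge0$ and an integer $h\ge0$. Assume forest routing in which every request that exits early has at most $h$ hops. Given $\eta\in(0,1)$, a randomized algorithm finds $Y\in\mathcal D_2$ with*

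$$\mathbb E[G(Y)]\ge\Phi_{(1-\eta)\sigma_{c,\alpha}}\big(G(Y^*)\big)$$

*in time polynomial in the input size and $1/\eta$. Moreover, $\sigma_{c,\alpha}>0.637>1-1/e$ when $c\ge2$ and $\alpha\le2$. For every α,*

$$\sigma_{c,\alpha}=1-\frac1{\sqrt{2\pi c}}+O_\alpha(1/c).$$

**Proof.** See Appendix B. ∎

The expectation is over coins used once, offline. Afterwards the caches operate independently. Paths that stay in the forest may have any length.

The algorithm does not use $L_r$. Along a forest, the gain $F_r$ obeys a scalar recursion, which lets a linear program optimize over distributions of fractional allocations for each item. We sample one allocation per item and scale down the overloaded nodes.

## 6. Hardness of approximation

We say that a randomized polynomial-time algorithm *attains* ρ on a class of instances if it gives one of the following guarantees throughout the class.

- **(a)** It outputs an efficiently samplable strategy μ with $\mathbb E[W(\mu)]\ge\Phi_\rho(G(Y^*))$.
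- **(b)** $G(\mathbf0)$ is finite, and it outputs a placement $X$ with $\mathbb E[G(X)]-G(\mathbf0)\ge\rho(G(X^*)-G(\mathbf0))$.

Guarantee (a) allows any correlation between caches and uses only the product-form benchmark. A lower bound for (a) thus applies to the settings of both Theorems 2 and 3.

**Theorem 4.** *Assume NP ≠ RP. Fix $\alpha,\epsilon\ge0$ and $\gamma\in(0,1)$. There are constants $h$ and $c_0$ such that, for every $c\ge c_0$, no algorithm attains*

$$1-\frac{1-\gamma}{\sqrt{2\pi c}}$$

*on the instances with forest routing (early exits allowed), capacities at least $c$, and paths of at most $h$ hops.*

**Proof.** See Appendix C. ∎

In the reduction, each item chooses one of $d$ phases, and its phase determines where its copies should go. It is hard to distinguish instances in which some choice balances almost all cache loads from instances in which every choice makes the loads look binomial. The difficulty is to prevent an overloaded cache from passing copies to its neighbors. We arrange that the loads along each route are so similar that such moves do not pay.

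**Theorem 5.** *Assume NP ≠ RP. For all fixed $\alpha,\epsilon\ge0$, $c\ge1$ and $\rho\in(1-1/e,1]$, no algorithm attains ρ on the instances with unrestricted routes and all capacities equal to $c$.*

**Proof.** See Appendix D. ∎

## 7. Extensions

**Content and User Fairness.** Lemma 2 gives $\mathbb E[F_r(X)]\ge\rho_cL_r(Y)$ for each request separately, and these inequalities can be summed with non-negative weights. Theorem 2 therefore also holds when $U$ is applied to the total caching gain rate of each item or of each user, as in [1, Section 6]. The function $H$ is then grouped in the same way, and the number of groups replaces $|\mathcal R|$ when $\alpha=1$.

**Unequal Capacities.** The proof of Lemma 2 uses only the capacities on the path under consideration. A small cache thus weakens that bound only for the requests that visit it.

## 8. Conclusion

Under forest routing, the guarantees for fair caching tend to one as caches grow. Unless NP = RP, the best constant attainable in polynomial time is $1-(1+o(1))/\sqrt{2\pi c}$, while for unrestricted routes it remains $1-1/e$.

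We have not determined the exact threshold for any fixed capacity. Our lower bound uses early exits, so a smaller loss may be possible for purely destination-based routing. It also remains open whether Theorem 3 holds in polynomial time when early exits have unbounded length.

## Appendix A. Proofs of Lemma 2 and Theorems 1 and 2

**Proof of Lemma 2.** A half-open interval of length $t$ meets $\theta_i+\mathbb Z$ with probability $\min\{1,t\}$. Hence item $i$ claims a non-root node $v$ of $T_i$ with probability $y_{vi}$, and it claims no other node. At a given node, the claims of different items are independent, so Lemma 1 applies and $X\in\mathcal D_1$.

By Definition 1, the intervals of $p_k,p_{k-1},\dots,p_1$ are consecutive. Their union is an interval of length $\sum_{l\le k}y_{p_li}$. So $i$ claims at least one of these nodes with probability $\min\{1,\sum_{l\le k}y_{p_li}\}$.

Condition on a value of $\theta_i$ for which this happens, and let $v$ be the first claimed node on the path. The other claims at $v$ and the coins of $v$ are independent of $\theta_i$. Thus $v$ keeps $i$ with conditional probability at least $\rho_{c_v}\ge\rho_c$. ∎

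**Proof of Theorem 1.** Put $D_{r,|p|}=0$ and $\tilde w_{rk}=U(\lambda_rD_{rk})-U(\lambda_rD_{r,k+1})\ge0$. If the first hit of $r$ is at $p_k$, its gain is $D_{rk}$. By telescoping, every placement satisfies

$$G(X)-G(\mathbf0)=\sum_{r=(i,p)}\ \sum_{k<|p|}\tilde w_{rk}\min\Big\{1,\sum_{l\le k}x_{p_li}\Big\}.$$

Maximizing the right-hand side over $\mathcal D_2$ is a linear program of value at least $G(X^*)-G(\mathbf0)$. Round its solution with Algorithm 1 and apply Lemma 2 to each term. ∎

**Proof of Theorem 2.** Multiplying the bound of Lemma 2 by $w_{rk}$ and summing over $k$ gives $\mathbb E[F_r(X)]\ge\rho_cL_r(Y)$. The monotonicity of $U$ and (3) give $W(\mu_Y)\ge\Phi_{\rho_c}(H(Y))$. The remaining claims follow from (2). ∎

## Appendix B. Proof of Theorem 3

We first show that it suffices to meet the capacities in expectation.

**Lemma 3.** *Let $Z\in[0,1]^{V\times\mathcal C}$ be a random matrix with independent columns $Z_i$. Suppose that $\sum_i\mathbb Ez_{vi}\le c_v$ for all $v$, and that $F_r(Z)>0$ for all $r$. Put*

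$$\beta_v=\max\Big\{1,\frac1{c_v}\sum_iz_{vi}\Big\},\qquad y_{vi}=\frac{z_{vi}}{\beta_v}.$$

*Then $Y\in\mathcal D_2$ and $\mathbb E[G(Y)]\ge\Phi_{\sigma}(\mathbb E[G(Z)])$, where $\sigma=\sigma_{c,\alpha}$.*

**Proof.** Feasibility is immediate. A variable in $[0,1]$ is dominated in convex order by the Bernoulli variable with the same mean, and hence by the Poisson variable with that mean. Convex order is preserved under independent sums. Therefore $\sum_{j\ne i}z_{vj}$ is dominated by $N_{c_v}$ in increasing convex order.

If $N_c$ and $N_{c_v}$ are values of one Poisson process, then $\mathbb E[N_c/c\mid N_{c_v}]=N_{c_v}/c_v$. The function $x\mapsto\max\{1,x\}^q$ is convex and non-decreasing, and $z_{vi}\le1$. It follows that

$$\mathbb E[\beta_v^q\mid Z_i]\le\mathbb E\max\Big\{1,\frac{N_{c_v}+1}{c_v}\Big\}^q\le\mathbb E\max\Big\{1,\frac{N_c+1}c\Big\}^q=\sigma^{-q}.\tag{B.1}$$

Fix $r=(i,p)$. Write the $k$th term of the second expression in (1), evaluated at $Z$, as $a_kF_r(Z)$. The $a_k$ are non-negative, sum to one, and depend only on $Z_i$. Since $Y\le Z$,

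$$F_r(Y)\ge\sum_ka_k\frac{F_r(Z)}{\beta_{p_k}}.$$

For $\alpha\ne1$, concavity and (3) now give

$$U(\lambda_rF_r(Y))\ge U(\lambda_rF_r(Z))\sum_ka_k\beta_{p_k}^{\alpha-1}.$$

If $\alpha<1$, then $U\ge0$, and Jensen's inequality with (B.1) gives $\mathbb E[\beta_v^{\alpha-1}\mid Z_i]\ge\sigma^{1-\alpha}$. If $\alpha>1$, then $U<0$, and $0<\alpha-1\le q$ gives $\mathbb E[\beta_v^{\alpha-1}\mid Z_i]\le\sigma^{1-\alpha}$. If $\alpha=1$, the additive loss is at most $\sum_ka_k\log\beta_{p_k}$, and $\mathbb E[\log\beta_v\mid Z_i]\le\log(1/\sigma)$. In each case, take expectations and sum over $r$. ∎

We now construct $Z$. Since η will be rescaled at the end, assume $\eta<1/3$.

**Actions and states.** Let $\mathcal A$ be the set of integer powers of $1+\eta$ in $[\eta/(2|\mathcal C|),1]$. Each non-root node $v$ of $T_i$ will take an *action* $z_{vi}\in\mathcal A$. All other entries of $Z$ are zero.

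Fix $i$. Let $D_v$ be the cost of delivering $i$ to $v$ from its root along $T_i$, and let $f_v$ be the gain (1) of the path from $v$ to that root. Then $f_v=0$ at a root, and

$$f_v=z_{vi}D_v+(1-z_{vi})f_u$$

when $u$ is the parent of $v$. Define $\hat f_v$ by the same recursion, rounding each positive result down to an integer power of $1+\eta/|V|$. Each level loses at most this factor, so

$$e^{-\eta}f_v\le\hat f_v\le f_v.$$

A positive $f_v$ lies between $\eta w_{\min}/(2|\mathcal C|)$ and the sum of all edge costs, where $w_{\min}$ is the least positive edge cost. Thus $\hat f_v$ has polynomially many possible values.

The *state* of $v$ consists of $\hat f_v$ and the last $h$ actions on the path from the root to $v$, or all of them if there are fewer. A root has one fixed state. The state of any other node is a function $\chi_{vi}(\xi,a)$ of its parent's state ξ and its own action $a$. For fixed $h$, the reachable states can be listed in polynomial time.

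The state of $p_1$ determines an estimate $\hat F_r$ of the gain of $r=(i,p)$. If $r$ exits early, we compute its exact gain from the stored actions. Otherwise we use $\hat f_{p_1}$. In both cases,

$$0<e^{-\eta}F_r(Z)\le\hat F_r\le F_r(Z).\tag{B.2}$$

**The linear program.** Introduce a variable $P_{vi}(\xi,a)\ge0$ for each non-root node $v$ of $T_i$, each reachable state ξ of its parent $u$, and each $a\in\mathcal A$. If $u$ is a root, require $\sum_aP_{vi}(\xi,a)=1$. Otherwise require

$$\sum_aP_{vi}(\xi,a)=\sum_{(\xi',a'):\,\chi_{ui}(\xi',a')=\xi}P_{ui}(\xi',a').$$

For each $v$, also require $\sum_{i,\xi,a}aP_{vi}(\xi,a)\le c_v$. The objective is to maximize

$$\sum_{r=(i,p)}\ \sum_{\xi,a}P_{p_1i}(\xi,a)\,U\big(\lambda_r\hat F_r(\chi_{p_1i}(\xi,a))\big).$$

To bound its value, round each entry $(1-\eta)y^*_{vi}+\eta/|\mathcal C|$ down to $\mathcal A$. The resulting matrix $\tilde Y$ lies in $\mathcal D_2$ and dominates $\frac{1-\eta}{1+\eta}Y^*$. The second expression in (1) shows that $F_r(tY)\ge tF_r(Y)$ for $t\in[0,1]$. So the actions $\tilde Y$ define a feasible 0–1 solution in which

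$$\hat F_r\ge e^{-\eta}\frac{1-\eta}{1+\eta}F_r(Y^*)\ge(1-3\eta)F_r(Y^*).$$

By (3), the optimum is at least $\Phi_{1-3\eta}(G(Y^*))$.

**Sampling.** Take an optimal solution. Independently for each item, go down $T_i$ from its roots. When the parent of $v$ has state ξ, choose action $a$ with probability proportional to $P_{vi}(\xi,a)$. By induction, the pair $(\xi,a)$ at $v$ has distribution $P_{vi}$. Hence $Z$ satisfies the hypotheses of Lemma 3, and by (B.2), $\mathbb E[G(Z)]$ is at least the LP optimum. Lemma 3 gives

$$\mathbb E[G(Y)]\ge\Phi_{(1-3\eta)\sigma}(G(Y^*)).$$

Replacing η by $\eta/4$ proves the guarantee and leaves room to round the LP coefficients to rationals.

**The constant.** The second inequality in (B.1) shows that $\sigma_{c,\alpha}$ is non-decreasing in $c$. For $\alpha\le2$, we have $\sigma_{2,\alpha}=2/(3+e^{-2})>0.637$.

Let $S=(N_c+1-c)_+/c$. Since $\mathbb E(N_c-c)_+=c(1-\rho_c)$, we have $\mathbb ES=1/\sqrt{2\pi c}+O(1/c)$. Also $\mathbb ES^k=O_k(1/c)$ for each $k\ge2$. Hence $\mathbb E(1+S)^q=1+q/\sqrt{2\pi c}+O_q(1/c)$, which gives the stated expansion. ∎

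## Appendix C. Proof of Theorem 4

### C.1. From utilities to hit fractions

Call an instance a *unit instance* if all requests have the same rate λ, the last edge of every path has cost 1, and all its other edges have cost 0. Under a placement, each request is then either *hit*, with gain 1, or *missed*, with gain 0.

**Lemma 4.** *Suppose that a unit instance has a placement hitting at least a fraction $1-\beta$ of the requests. Suppose also that some $Y\in\mathcal D_2$ has $F_r(Y)=1$ for at least a fraction $1-\beta$ of the requests, and $F_r(Y)\ge1/d$ for all of them. Then an algorithm attaining ρ yields a random placement whose expected hit fraction is at least $\rho-O_{\alpha,d}(\beta)-\epsilon/\lambda$.*

**Proof.** Under guarantee (b), the claim holds because $G(X)-G(\mathbf0)$ is proportional to the hit fraction.

Under guarantee (a), sample a placement from μ, and let $\bar f$ be its expected hit fraction over all the randomness. Let $U_0$ be the utility with $\epsilon=0$, so that $U_0(z)\le U(z)\le U_0(z+\epsilon)$. Define ζ by

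$$U_0(\zeta)=(1-\beta)U_0(1)+\beta U_0(1/d).$$

Concavity and $U_0'(1)=1$ give $1-\zeta\le\beta(U_0(1)-U_0(1/d))$. By Jensen's inequality and the scaling property of $U_0$,

$$|\mathcal R|\,U_0(\lambda\bar f+\epsilon)\ge\mathbb E[W(\mu)]\ge\Phi_\rho(G(Y))\ge|\mathcal R|\,U_0(\rho\lambda\zeta).$$

Hence $\bar f\ge\rho\zeta-\epsilon/\lambda$. ∎

### C.2. The source problem

A *$K$-partite instance* over $\mathbb Z_d$ has $K$ disjoint sets of variables and a list of constraints. A constraint consists of variables $j_1,\dots,j_K$, one from each set, and shifts $b\in\mathbb Z_d^K$. Its *pattern* under an assignment θ is $a=(\theta_{j_l}-b_l)_{l\le K}$. We may assume that every variable occurs in a constraint.

**Lemma 5** (Chan [22, Theorem 1.1], in its $K$-player form). *Let $K\ge3$. Let Γ be a proper subgroup of $\mathbb Z_d^K$ such that any two coordinates of a uniform element of Γ are uniform on $\mathbb Z_d^2$. For every sufficiently small constant $\eta>0$, it is NP-hard to distinguish the following $K$-partite instances.*

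- *YES: some assignment puts at least a fraction $1-\eta$ of the patterns in Γ.*
- *NO: every assignment puts at most a fraction $|\Gamma|/d^K+\eta$ of the patterns in Γ.*

**Parameters.** Let $d$ be a large prime, depending only on γ, and let $\delta=1/d$. Put

$$\nu_1=\dots=\nu_{d-1}=1,\quad\nu_d=d^4,\quad\omega_t=\sum_{t'\ge t}\nu_{t'},\quad\Omega=\sum_{t=1}^d\omega_t\ge d^5,\quad\tau=\frac{\delta^2}{2\Omega}.$$

Choose an integer $g_0\ge d$ such that

$$2gd\,e^{-2\tau^2g/d}\le\delta^2\quad\text{for all }g\ge g_0.\tag{C.1}$$

Given a large $c$, choose $s\ge1$ with $g_0\le c/d^{s-1}<dg_0$, and set

$$g=\lceil c/d^{s-1}\rceil,\qquad B=gd^{s-1},\qquad K=gd^s=dB.$$

Then $g_0\le g\le dg_0$ and $c\le B\le(1+\delta)c$. Every cache will have capacity $B$.

**The subgroup.** Split the $K$ coordinates into $g$ groups, each indexed by $\mathbb Z_d^s$, and let $k(l)$ be the group of coordinate $l$. Let Γ consist of the vectors that restrict to an affine function on each group. A uniform affine function takes independent uniform values at two distinct points, so Lemma 5 applies. Take $\eta=d^{-K}/c$.

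Replace each constraint by the $|\Gamma|$ constraints obtained by adding an element of Γ to its shifts. Under any assignment, the pattern of a random constraint is now uniform conditional on its coset of Γ.

Let $n_k(x)$ count the coordinates $l$ of group $k$ with $a_l=x$. A pattern is *balanced* if $n_k(x)=d^{s-1}$ for all $k$ and $x$. We have two properties.

**(Y)** *In a YES instance, some assignment makes all but a fraction $\beta=O_\gamma(1/c)$ of the patterns balanced.* Indeed, a non-constant affine function takes all values equally often, and a uniform affine function is constant with probability $d^{-s}$. So we may take $\beta=\eta+gd^{-s}=\eta+g^2/(dB)$.

**(N)** *In a NO instance, every assignment gives a pattern distribution within total variation distance $1/c$ of uniform.* Indeed, adding a constant to all variables of each part translates the patterns by any desired vector. Hence every coset of Γ has probability at most $|\Gamma|/d^K+\eta$, and the distance is at most $d^K\eta$.

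### C.3. The network

**Items and nodes.** There is an item $(j,\kappa)$ for each variable $j$ and each $\kappa\in\{1,\dots,K\}$. Each variable $j$ has a *chain* of nodes $u_{j,0},\dots,u_{j,2d-2}$, shared by its $K$ items. Each pair of a constraint and an index κ has its own *gadget*, with nodes $(z,t)\in\mathbb Z_d^g\times\{1,\dots,d\}$. The gadget is used by the $K$ items $(j_l,\kappa)$ of that constraint.

**Forests.** In the forest of $(j,\kappa)$, the parent of $u_{j,m}$ is $u_{j,m-1}$, and the parent of $u_{j,0}$ is a designated server. Give $u_{j,m}$ the *label* $m\bmod d$.

Consider a gadget used by this item, with $j=j_l$ and $k=k(l)$. For this item, node $(z,t)$ has label $z_k+b_l$. If $t>1$, its parent is $(z-\mathbf e_k,t-1)$. If $t=1$, its parent is the node $u_{j,m}$ with $d-1\le m\le2d-2$ and $m+1\equiv z_k+b_l\pmod d$.

Thus the label increases by one, modulo $d$, from each chain or gadget node to its children. For this item, the gadget splits into $d^g$ *lines*

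$$(z,1),\ (z+\mathbf e_k,2),\ \dots,\ (z+(d-1)\mathbf e_k,d).$$

We regard each line as belonging to its item. The total number $\ell_j$ of lines of $(j,\kappa)$ does not depend on κ.

**Requests.** For an item, the *window* at a node consists of that node and its $d-1$ nearest ancestors. We use the windows at gadget nodes and at $u_{j,d-1},\dots,u_{j,2d-2}$. Each of them contains every label exactly once.

A request on a window traverses it upward along edges of cost 0. It then goes, at cost 1, to a designated server of its own. For each item $(j,\kappa)$ we create:

- $\nu_t$ *line requests* on the window at the $t$th node of each of its lines;
- $2d^2\ell_j$ *chain requests* on each of its $d$ chain windows.

All requests have a common rate $\lambda\ge\max\{1,\epsilon c\}$. This is a unit instance with forest routing and paths of $d$ hops. For fixed $c$, it has polynomial size. Its number of requests is $Q$ times its number of lines, where

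$$Q=d^4+(d-1)+2d^3\le(1+3\delta)d^4.$$

Given a *phase* in $\mathbb Z_d$ for an item, its *ideal copies* are at the nodes whose label equals the phase. They hit each of its windows exactly once. For fixed κ, the phases of the items $(j,\kappa)$ form an assignment, which gives each gadget of index κ a pattern $a$. The number of ideal copies at node $(z,t)$ of that gadget is

$$\Lambda(z)=\#\{l:a_l=z_{k(l)}\}=\sum_{k=1}^gn_k(z_k).\tag{C.2}$$

### C.4. Completeness

Let θ be the assignment in (Y), and give $(j,\kappa)$ the phase $\theta_j+\kappa\bmod d$. Every chain node has $K/d=B$ ideal copies. Adding a constant to a pattern preserves balance, and in a gadget with a balanced pattern every node has $B$ ideal copies.

Store the ideal copies in the chains and the balanced gadgets. This placement hits at least a fraction $1-\beta$ of the requests. To obtain $Y$, also give the value $1/d$ to each ideal copy in an unbalanced gadget. This is feasible because $\Lambda\le K=dB$. Thus the hypotheses of Lemma 4 hold.

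### C.5. Soundness

Fix a NO instance and any placement. We show that its miss fraction is at least $(1-\gamma/2)/\sqrt{2\pi c}$.

**Step 1: the chains.** Call an item *proper* if each of its $d$ chain windows holds exactly one copy of it. Comparing consecutive windows shows that the chain copies of a proper item are its ideal copies for a unique phase. Give it that phase. Give the other items arbitrary phases.

Fix a chain window of $j$, and let $N_\kappa$ be the number of copies of $(j,\kappa)$ in it. The capacities imply $\sum_\kappa N_\kappa\le dB=K$. Hence at least as many κ have $N_\kappa=0$ as have $N_\kappa\ge2$. Summing over the windows, the number of pairs of an item of $j$ and a chain window without that item is at least half the number of improper items of $j$. Each such pair carries $2d^2\ell_j$ requests. Therefore

$$\#\{\text{missed chain requests}\}\ge d^2\cdot\#\{\text{lines of improper items}\}.\tag{C.3}$$

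**Step 2: prices.** Call a pattern *regular* if $|n_k(x)-d^{s-1}|\le\tau\sqrt B$ for all $k,x$. In each gadget, put

$$\Delta(z)=\frac{\Lambda(z)-B}{\sqrt B},\qquad\psi(x)=\min\{1,x_+/\delta\}.$$

Give node $(z,t)$ the price

$$\phi(z)=\delta+(1-2\delta)\,\psi(\Delta(z))\,\mathbf 1[\text{the pattern is regular}].$$

All prices lie in $[\delta,1-\delta]$. Only one term of (C.2) changes along a line. For a regular pattern, Δ therefore varies by at most $2\tau$ along it. For any other pattern, the price is constant. In both cases, two prices on one line differ by at most $2\tau/\delta=\delta/\Omega$.

**Step 3: one line.** Fix a line. Let $x_t$ and $x_t^0$ indicate an actual and an ideal copy of its item at its $t$th node, and let $\phi_t$ be that node's price. We claim that the number of missed line requests on this line is at least

$$\sum_t\phi_t\omega_t(x_t^0-x_t)-d^2\,\mathbf 1[\text{the item is improper}].\tag{C.4}$$

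Let $N_t$ count the actual copies of the item in the $t$th window. That window has one ideal copy, so

$$1-N_t=\sum_{t'\le t}(x^0_{t'}-x_{t'})+R_t,$$

where $R_t$ is the number of ideal copies minus the number of actual copies on its $d-t$ chain nodes. We always have $R_t\ge-(d-t)$, and $R_t=0$ for a proper item.

Since $\delta\le\phi_1\le1-\delta$, every real $x$ satisfies $x_+\ge\phi_1x+\delta|x|$. The number of misses is therefore

$$\sum_t\nu_t(1-N_t)_+\ge\phi_1\sum_t\omega_t(x_t^0-x_t)+\phi_1\sum_t\nu_tR_t+\delta\sum_t\nu_t|1-N_t|.$$

By Step 2, the first term on the right is at least

$$\sum_t\phi_t\omega_t(x^0_t-x_t)-\delta\,\mathbf 1[x\ne x^0].$$

Suppose that the item is proper. Then the second term vanishes. If $x\ne x^0$, then $N_t\neq1$ at the first index where they differ, so the third term is at least δ. This proves (C.4) for proper items.

For an improper item, the second term is at least $-\binom d2$ and the third is non-negative. Since $\binom d2+\delta\le d^2$, (C.4) holds again.

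**Step 4: summation.** Sum (C.4) over all lines and add (C.3). The terms for improper items cancel. Each gadget node lies on exactly one line of each item using the gadget. It has $\Lambda(z)$ ideal copies and at most $B$ actual copies. So the total number of misses is at least

$$\Omega\sum_{\text{gadgets}}\ \sum_z\phi(z)\big(\Lambda(z)-B\big).$$

Each gadget has $dB\cdot d^g$ lines. The miss fraction is therefore at least

$$\frac{\Omega}{dQ}\cdot\frac{\mathbb E[\phi\Delta]}{\sqrt B},\qquad\text{where }\frac{\Omega}{dQ}\ge\frac1{1+3\delta},\tag{C.5}$$

and the expectation is over a uniform gadget and a uniform $z$.

**Step 5: the expectation.** The quantity $\phi\Delta$ depends only on the pattern and on $z$, and $|\phi\Delta|\le d\sqrt B$. Apply (N) for each κ. Replacing the pattern by a uniform one changes the expectation by at most $2d\sqrt B/c$, which tends to zero as $c\to\infty$.

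For a uniform pattern, $\Lambda(z)$ is binomial with parameters $dB$ and $1/d$. Thus $\mathbb E\Delta=0$ and $\mathbb E\Delta^2=1-\delta$. Hoeffding's inequality gives

$$\mathbf P\big[|n_k(x)-d^{s-1}|>\tau\sqrt B\big]\le2e^{-2\tau^2B/d^s}=2e^{-2\tau^2g/d}.$$

By (C.1) and a union bound, the pattern fails to be regular with probability at most $\delta^2$. By the Cauchy–Schwarz inequality, such patterns contribute at most δ to $\mathbb E[\Delta\psi(\Delta)]$. Since $x\psi(x)\ge x_+-\delta$, we obtain

$$\mathbb E[\phi\Delta]\ge(1-2\delta)\big(\mathbb E\Delta_+-2\delta\big).$$

The central limit theorem and the bounded second moment give $\mathbb E\Delta_+\to\sqrt{(1-\delta)/(2\pi)}$ as $c\to\infty$.

By (C.5) and $B\le(1+\delta)c$, the miss fraction is at least $(1-O(\delta)-o(1))/\sqrt{2\pi c}$, with an absolute constant in $O(\delta)$. Choosing first $d$ and then $c_0$ large makes this at least $(1-\gamma/2)/\sqrt{2\pi c}$.

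### C.6. Deciding the source problem

Set $h=d$, and suppose that an algorithm attains $1-(1-\gamma)/\sqrt{2\pi c}$. On a YES instance, Lemma 4 gives a random placement with expected miss fraction at most

$$\frac{1-\gamma}{\sqrt{2\pi c}}+O_{\alpha,\gamma}(1/c).$$

For large $c$, Markov's inequality shows that its miss fraction is below $(1-\gamma/2)/\sqrt{2\pi c}$ with at least a positive constant probability. On a NO instance, this never happens. Counting misses thus decides the problem of Lemma 5 with one-sided error, so NP = RP. ∎

## Appendix D. Proof of Theorem 5

For every fixed $\delta>0$, it is NP-hard to approximate set cover on $n$ elements within $(1-\delta)\ln n$ [21]. Let the sets be $S_a$, $a\in\mathbb Z_m$, and let $S_{a_1},\dots,S_{a_k}$ be an optimal cover. We try every possible value of $k$.

Create nodes $(t,a)\in\{1,\dots,k\}\times\mathbb Z_m$ and items $(b,\kappa)\in\mathbb Z_m\times\{1,\dots,c\}$. For item $(b,\kappa)$, node $(t,a)$ represents $S_{a+b}$. For each item and each element, create a request that visits all nodes representing a set that contains the element, and then goes to a server of its own. Choose costs and rates to make this a unit instance, and give every node capacity $c$.

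Storing $(b,\kappa)$ at the nodes $(t,a_t-b)$, $t\le k$, is feasible and hits every request. Suppose that an algorithm attains $\rho=1-1/e+2\gamma$ with $\gamma>0$. Apply Lemma 4 with $\beta=0$ and a large λ. By repeated sampling we find, with high probability, a placement with hit fraction at least $1-1/e+\gamma$.

Suppose that item $i$ occupies $\beta_ik$ of the nodes $(t,a)$, and that the corresponding sets cover a fraction $f_i$ of the elements. The average of $\beta_i$ is at most one, so some item satisfies $f_i-\beta_i/e\ge1-2/e+\gamma$. For this item, $\beta_i\le2$ and

$$1-f_i\le\frac{2-\beta_i}e-\gamma\le e^{-\beta_i}-\gamma\le e^{-\beta_i-\gamma}\le e^{-(1+\gamma/2)\beta_i}.$$

Select its sets, delete the covered elements, and repeat. The remaining elements can always be covered by $k$ sets.

At least one element survives every round but the last. Hence the values $\beta_i$ of those rounds sum to at most $\ln n/(1+\gamma/2)$. The final cover therefore has at most

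$$k\Big(\frac{\ln n}{1+\gamma/2}+2\Big)$$

sets. For large $n$, this contradicts the hardness of set cover unless NP = RP. ∎
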